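# Compact relaxations in the original space that vary continuously with the objective

Claude

*Autonomous unpublished manuscript*

**Abstract** The bound given by an extended formulation can be recovered in the original space with a few facet-defining cuts chosen for the objective at hand. We ask how many rows the cut matrix needs if it is to depend continuously on the objective. Suppose that the projected feasible region is a full-dimensional polytope and that at most $k$ linearly independent cuts are tight at any vertex, side constraints not being counted. Then $k$ rows suffice for any one objective. We show that $2k-1$ rows suffice for a continuous choice, and that this is best possible whenever $k$ is a prime power. The cuts can be read off one fixed linear program of polynomial size in which the objective appears only on the right-hand side. If no cut may occupy two rows at once, exponentially many rows can be needed, even when the extended formulation has linear size.

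## 1 Introduction

Consider the linear programming relaxation

$$z(c)=\min\{cx : Ax\ge b,\ Bx+Dw\ge d\} \tag{1}$$

of an integer program, where $Bx+Dw\ge d$ is an extended formulation of a polyhedron $\mathrm{conv}(X)\subseteq\mathbb R^n$ and $Ax\ge b$ are side constraints. The constraint data are integral, of encoding length $L$. We assume throughout that

$$Y=\{x\in \mathrm{conv}(X): Ax\ge b\}$$

is a full-dimensional polytope. Each facet $f$ of $Y$ is defined by an inequality $\gamma_fx\ge\beta_f$ with coprime integer coefficients. We call $f$ a *cut* if it is not defined by a side constraint. Its inequality then defines a facet of $\mathrm{conv}(X)$.

Let $k\le n$ be the largest number of cuts that have linearly independent normals and are tight at a common vertex of $Y$. We assume that $k\ge1$. By Carathéodory's theorem, for each $c$ the side constraints together with at most $k$ cuts give the bound $z(c)$.

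Van Vyve and Wolsey (2013) obtain a relaxation of value $z(c)$ in the $x$-space by decomposing an optimal dual solution of (1) into extreme rays. This takes one linear program per inequality, and they ask about other ways to decompose. Their relaxation is built for one vector $c$. Here we study it as a function of $c$.

A *continuous rule with $K$ rows* assigns to each $c\in\mathbb R^n$ a system $C(c)x\ge e(c)$ of $K$ inequalities such that

(i) $\min\{cx: Ax\ge b,\ C(c)x\ge e(c)\}=z(c)$,

(ii) each row of $(C(c),e(c))$ is zero or a positive multiple of $(\gamma_f,\beta_f)$ for some cut $f$,

(iii) $C(c)$ and $e(c)$ are continuous in $c$.

In the second case of (ii) we say that the row *holds* $f$. A row can pass from one cut to another only through zero.

There are two reasons to ask how small $K$ can be. First, when objectives change gradually, as in parametric or Lagrangian computations, one would like a formulation of fixed shape whose entries also change gradually. Second, the most direct alternative to a sequence of linear programs is one fixed linear program that takes $c$ on its right-hand side, as the dual of (1) does, and returns the cuts already separated. Any such program yields a continuous rule.

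Continuity has a cost. If $Y$ is a triangle and there are no side constraints, two rows suffice for each objective. But as $c$ turns once around the origin, two rows cannot be handed alternately to three sides. Since $Y$ may have exponentially many facets, it is not obvious that $K$ can be kept small in general. We prove the following.

(a) There is always a continuous rule with $2k-1$ rows (Theorem 1).

(b) For each prime power $k$ there are instances that need $2k-1$ rows. For general $k$ there are instances that need $(2-o(1))k$ rows (Theorem 2).

(c) If no two rows may hold the same cut, $2^{\Omega(\sqrt n)}$ rows can be needed for an integral polytope with an extended formulation having $O(n)$ inequalities (Example 6).

(d) The rule in (a) is part of the unique optimal solution of one linear program of size polynomial in $L$, with $c$ only on the right-hand side (Theorem 9). The lower bounds in (b) and (c) apply to such programs of any size.

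**Earlier work.** Conforti and Wolsey (2019) show that a single linear program almost surely separates a given point by a facet or an improper face. Chen et al. (2023) recover Dantzig–Wolfe bounds by cuts for a given objective. Continuous convex combinations with one coefficient for *every* vertex go back to Kalman (1961); in our setting they need one row for every cut. Hempel et al. (2015) represent continuous piecewise affine maps by parametric linear programs built from their affine pieces, of which there may be exponentially many here. We know of no earlier bound on $K$ that is polynomial in $n$.

Readers who know distributed computing will recognize the numbers in (a) and (b). In the renaming problem, $k$ asynchronous processes must choose distinct names. There $2k-1$ names suffice (Attiya et al. 1990), and topological arguments show that they are needed when $k$ is a prime power (Herlihy and Shavit 1999; Castañeda and Rajsbaum 2010). We use no reduction between the two problems. However, our proof of (b) shares its main idea with that literature: split the names into two halves and count monochromatic simplices modulo a prime.

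Section 2 describes the rule, Sect. 3 gives the lower bounds, and Sect. 4 constructs the linear program. We write $a^+=\max\{a,0\}$.

## 2 A continuous decomposition algorithm

The algorithm has two parts. The first is the usual Carathéodory decomposition with a fixed tie-breaking rule, and gives one continuous multiplier for each facet. The second packs the multipliers of the cuts into $2k-1$ rows.

### The multipliers

Fix an interior point $x^0$ of $Y$ of encoding length polynomial in $L$. The vertices of the polar

$$Y^\circ=\{y: y(x^0-x)\le1 \text{ for all } x\in Y\}$$

are positive multiples of the vectors $\gamma_f$. Start with $\lambda=0$ and $\bar c=c$, and repeat the following steps while $\bar c\ne0$.

1. Find the smallest proper face $G$ of $Y^\circ$ with $\bar c\in\mathrm{cone}(G)$.
2. Let $f$ be the facet of $Y$ corresponding to the lexicographically first vertex of $G$.
3. Set $\lambda_f=\max\{t:\bar c-t\gamma_f\in\mathrm{cone}(G)\}$ and replace $\bar c$ by $\bar c-\lambda_f\gamma_f$.

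The resulting numbers $\lambda_f(c)$ are the coordinates of $c$ in the complete simplicial fan over the pulling triangulation of the boundary of $Y^\circ$ (see De Loera et al. 2010). They are therefore continuous, piecewise linear and positively homogeneous in $c$.

The facets with $\lambda_f>0$ have independent normals and contain a common vertex of $Y$. Hence at most $k$ of them are cuts, and

$$\sum_f\lambda_f(\gamma_f,\beta_f)=(c,z(c)). \tag{2}$$

If $f$ is not a cut, we assign its multiplier, suitably rescaled, to the first side constraint that defines $f$. This gives a continuous vector $v(c)\ge0$. For the rest of this section, $f$ ranges over the cuts.

### The rows

The coefficients of a cut have polynomial encoding length. Concatenating them gives each cut a distinct integer $i_f\in\{0,\dots,J-1\}$, with $\log J$ polynomial in $L$. Put

$$\eta=\frac1{2J},\qquad \omega_f=1+(2i_f+1)\eta .$$

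The intervals $(\omega_f-\eta,\omega_f+\eta)$ are pairwise disjoint and contained in $(1,2)$. The algorithm continues as follows.

4. Let $\lambda_{(1)}\ge\dots\ge\lambda_{(k)}$ be the $k$ largest multipliers of cuts. Define the *scales* $\theta_r=4^{-r}\lambda_{(r)}$ for $r=1,\dots,k$.
5. For each cut and each scale, define the *token*
$$\tau_{f,r}=\min\{\omega_f\theta_r,\ (\lambda_f-\theta_r)^+,\ (4\theta_{r-1}-\lambda_f)^+\},$$
omitting the third term when $r=1$. Let $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$ be the list of all tokens, padded with zeros.
6. For $t=1,\dots,2k-1$, define the *capacity* of row $t$ for $f$ by
$$\kappa_{t,f}=\frac{4^k}{\eta}\sum_{r=1}^k\bigl(\eta\theta_r-|\tau_{(t)}-\omega_f\theta_r|\bigr)^+ .$$
7. Distribute each multiplier over the rows in order:
$$\mu_{t,f}=\min\Bigl\{\lambda_f,\sum_{s\le t}\kappa_{s,f}\Bigr\}-\min\Bigl\{\lambda_f,\sum_{s<t}\kappa_{s,f}\Bigr\}.$$
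Row $t$ of $(C(c),e(c))$ is $\sum_f\mu_{t,f}(\gamma_f,\beta_f)$.

Sorting the multipliers themselves would fail at ties. The tokens repair this. Call a token *full* if $\tau_{f,r}=\omega_f\theta_r>0$. The value of a full token identifies its cut, and a row is reserved for that cut whenever the corresponding entry of the sorted list is close to this value.

**Theorem 1** *The algorithm defines a continuous rule with $2k-1$ rows. The map $c\mapsto(v(c),C(c),e(c))$ is piecewise linear and positively homogeneous, and*

$$v(c)A+\mathbf 1C(c)=c,\qquad v(c)b+\mathbf 1e(c)=z(c). \tag{3}$$

*Proof* Steps 4–7 apply finitely many linear combinations, minima and maxima to $\lambda$. So the output is continuous, piecewise linear and positively homogeneous. Note that $\theta_{r+1}\le\theta_r/4$.

*Claim 1. At most $2k-1$ tokens are positive.*

If $\tau_{f,r}>0$, then $\lambda_f>\theta_r$. For $r'\ge r+2$ this gives $\lambda_f>4\theta_{r'-1}$, and so $\tau_{f,r'}=0$. Thus a cut has at most two positive tokens, and it has none if $\lambda_f=0$. A cut of largest multiplier satisfies $\lambda_f=4\theta_1$, so only its first token can be positive.

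*Claim 2. If $\lambda_f>0$, then $\kappa_{t,f}\ge\lambda_f$ for some $t\le 2k-1$.*

Write $\lambda_f=\lambda_{(j)}$ with $j\le k$, so that $\lambda_f\ge3\theta_j$. Let $r\le j$ be the least index with $\lambda_f\ge3\theta_r$. Then $\theta_r\ge\theta_j\ge4^{-k}\lambda_f>0$ and $\lambda_f-\theta_r\ge2\theta_r$. If $r>1$, then $\lambda_f<3\theta_{r-1}$, and hence

$$4\theta_{r-1}-\lambda_f>\theta_{r-1}\ge4\theta_r .$$

As $\omega_f<2$, the token $\tau_{f,r}$ is full. By Claim 1 it equals $\tau_{(t)}$ for some $t\le2k-1$. Then $\kappa_{t,f}\ge4^k\theta_r\ge\lambda_f$.

*Claim 3. For each $t$, at most one cut has $\kappa_{t,f}>0$.*

If $\kappa_{t,f}>0$, then $\tau_{(t)}$ lies in $\bigl((\omega_f-\eta)\theta_r,(\omega_f+\eta)\theta_r\bigr)$ for some $r$ with $\theta_r>0$. For fixed $r$ these intervals are disjoint subsets of $(\theta_r,2\theta_r)$. The intervals $(\theta_r,2\theta_r)$ are themselves disjoint.

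Claim 3 gives (ii). Claim 2 gives $\sum_t\mu_{t,f}=\lambda_f$, so (3) follows from (2). All the rows are valid for $Y$, and (3) exhibits a dual solution of value $z(c)$. This gives (i). □

For $c$ outside finitely many hyperplanes, $n$ independent facets have positive multipliers. The relaxation then has the same unique optimal solution as $Y$. Note also that the algorithm works with any upper bound in place of $k$, for instance $n$.

## 3 Lower bounds on the number of rows

### The factor two is necessary

For $k\ge2$ and $n\ge2k-1$, take $X=\{0,1\}^n$ with the side constraints

$$x\le\mathbf 1,\qquad 2\sum_i x_i\ge 2n-2k-1 . \tag{4}$$

The cuts are the inequalities $x_i\ge0$. A point of $Y$ has at most $k$ zero coordinates, and this number is attained at a vertex. So $k$ is the parameter defined in the Introduction.

**Theorem 2** *If $k$ is a prime power, every continuous rule for (4) has at least $2k-1$ rows. For arbitrary $k\geq 2$, it has at least $2k'-1=(2-o(1))k$ rows, where $k'$ is the largest prime power not exceeding $k$.*

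The proof uses the following lemma. Let

$$S_k=\Bigl\{c\in\mathbb R_+^{2k-1}:\ \sum_ic_i=1,\ |\mathrm{supp}(c)|\le k\Bigr\}.$$

This is a simplicial complex, whose faces we identify with their index sets.

**Lemma 3** *Let $k$ be a power of a prime $p$. Let $\psi:S_k\to\mathbb R^{2k-1}\setminus\{0\}$ be continuous, with $\mathrm{supp}(\psi(c))\subseteq\mathrm{supp}(c)$ for all $c$. Then some $\psi(c)$ has $k$ positive entries or $k$ negative entries.*

*Proof* Let $m=\min_c\|\psi(c)\|_\infty>0$. Subdivide $S_k$ until each coordinate of $\psi$ varies by less than $m$ on each simplex. At each vertex $c$ of the subdivision, choose $i$ maximizing $|\psi_i(c)|$, and label the vertex $+i$ or $-i$ according to the sign of $\psi_i(c)$. Then $\psi_i$ has that sign throughout every simplex containing the vertex.

In particular, no simplex carries both $+i$ and $-i$. The labelling is therefore a simplicial map to the boundary of the cross-polytope, and it sends the face $I$ into the subcomplex on the vertices $\pm i$, $i\in I$.

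Orient the faces of $S_k$ and of the cross-polytope by increasing index. For disjoint sets $U,V$ with $1\le|U\cup V|\le k$, apply the induced chain map to the subdivided face $U\cup V$. Let $N(U,V)\in\mathbb Z$ be the coefficient, in the image, of the simplex with signs $+$ on $U$ and $-$ on $V$. Put $N(\emptyset,\emptyset)=1$.

The chain map commutes with the boundary operator. Comparing coefficients gives

$$N(U\cup\{i\},V)+N(U,V\cup\{i\})=N(U,V)$$

whenever $|U\cup V|<k$ and $i\notin U\cup V$. Applying this repeatedly, we get

$$N(\emptyset,I)=\sum_{U\subseteq I}(-1)^{|U|}N(U,\emptyset). \tag{5}$$

Suppose that the conclusion fails. Then no simplex has $k$ distinct labels of the same sign, so $N(I,\emptyset)=N(\emptyset,I)=0$ whenever $|I|=k$. Summing (5) over all such $I$ gives

$$0=\sum_{|U|<k}(-1)^{|U|}\binom{2k-1-|U|}{k-1}N(U,\emptyset). \tag{6}$$

For $0\le j<k$ we have

$$(1+t)^{2k-1-j}\equiv(1+t^k)(1+t)^{k-1-j}\pmod p .$$

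The coefficient of $t^{k-1}$ on the right is $1$ for $j=0$ and is $0$ otherwise. So (6) reads $0\equiv1\pmod p$, a contradiction. □

*Proof of Theorem 2* Suppose that $k$ is a prime power and that a rule has $2k-2$ rows, adding zero rows if necessary. View $S_k$ as a set of objectives supported on the first $2k-1$ coordinates. For these objectives $z(c)=0$.

If $c\in S_k$ and $c_i>0$, then some row holds $x_i\ge0$. Otherwise set $x_i=-1/2$, set $x_j=0$ on the rest of $\mathrm{supp}(c)$, and set $x_j=1$ elsewhere. This point satisfies the relaxation and has negative cost, contradicting (i).

On the set $\{c\in S_k:c_i>0\}$ we may therefore define the continuous function

$$\varphi_i(c)=\frac{\sum_{t=1}^{k-1}C_{ti}(c)}{\sum_{t=1}^{2k-2}C_{ti}(c)}\in[0,1].$$

Each row holds at most one cut. So at any $c$, at most $k-1$ indices have $\varphi_i>0$, and at most $k-1$ have $\varphi_i<1$.

Using a partition of unity, choose a locally Lipschitz function $\tilde\varphi_i$ on the same set with $|\tilde\varphi_i-\varphi_i|<1/4$. The relative interior of a face $I$ has dimension $|I|-1$, so its image under $(\tilde\varphi_i)_{i\in I}$ has measure zero in $\mathbb R^I$. Choose $\zeta\in(1/4,3/4)^{2k-1}$ such that, for every nonempty face $I$, the vector $(\zeta_i)_{i\in I}$ lies outside this image. Put

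$$\psi_i(c)=c_i\bigl(\tilde\varphi_i(c)-\zeta_i\bigr)\ \text{ if } c_i>0,\qquad \psi_i(c)=0\ \text{ if } c_i=0 .$$

The map $\psi$ is continuous because each $\tilde\varphi_i$ is bounded. It is nowhere zero by the choice of $\zeta$. Moreover, $\psi_i>0$ implies $\varphi_i>0$, and $\psi_i<0$ implies $\varphi_i<1$. Thus $\psi(c)$ never has $k$ entries of one sign, contradicting Lemma 3.

For general $k$, apply the same argument to $S_{k'}$. The prime number theorem gives $k'/k\to1$. □

### Instances without side constraints

For the rest of this section there are no side constraints, so every facet is a cut and $k=n$. We assume that $n\ge2$. Two facets are *adjacent* if they meet in a face of dimension $n-2$.

**Observation 4** *Every continuous rule has the following properties.*

*(1) The set of objectives at which a given row holds a given facet is open. Hence, if exactly one row holds $f$ at each point of an interval of objectives, it is the same row throughout.*

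*(2) Let $I$ be the set of all facets containing a nonempty face $G$, and suppose that their normals are independent. If $c$ is a combination of these normals with positive coefficients, then each $f\in I$ is held by some row.*

Part (1) holds because the rows are continuous and take their values on finitely many rays. For (2), duality expresses $(c,z(c))$ as a nonnegative combination of the nonzero rows. Those with positive weight are tight on $G$, so they hold members of $I$. By independence, every member occurs.

The rule of Sect. 2 sometimes places one cut in several rows. This looks wasteful, but it is essential. Call a rule *repetition-free* if no two rows ever hold the same cut.

**Proposition 5** *A repetition-free continuous rule has at least $\chi$ rows, where $\chi$ is the chromatic number of the facet adjacency graph of $Y$. If $Y$ is simple, $\chi$ rows suffice.*

*Proof* Colour $f$ by the row that holds it at $c=\gamma_f$. Let $f$ and $f'$ be adjacent. By Observation 4, one and the same row holds $f$ at $(1-t)\gamma_f+t\gamma_{f'}$ for all $0\le t<1$. Likewise one row holds $f'$ for all $0<t\le1$. At $t=1/2$ these rows differ, so the colouring is proper.

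If $Y$ is simple, any two facets through a common vertex are adjacent. Given a proper colouring, let row $t$ be the sum of $\lambda_f(c)(\gamma_f,\beta_f)$ over the facets of colour $t$. At most one term in this sum is nonzero, and (2) gives (i). □

**Example 6** Let $m\ge3$, let $a_1,\dots,a_{m-1}$ be the unit vectors of $\mathbb R^{m-1}$, and put $a_m=-\mathbf 1$. Take

$$Y=\mathrm{conv}\{a_ia_j^{\mathsf T}:1\le i,j\le m\},\qquad n=(m-1)^2 .$$

This polytope is integral. Writing $x$ as a convex combination gives an extended formulation with $O(n)$ inequalities.

The map $y\mapsto(1/m+a_i^{\mathsf T}ya_j)_{i,j}$ parametrizes the $m\times m$ matrices whose row and column sums equal one. Hence the polar of $Y$ is affinely isomorphic to the Birkhoff polytope, and the facet adjacency graph of $Y$ is the graph of that polytope. This graph has $m!$ nodes, and Kane et al. (2019) prove that its stable sets have size $O(m!/2^{m/2})$.

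By Proposition 5, a repetition-free continuous rule needs $\Omega(2^{m/2})=2^{\Omega(\sqrt n)}$ rows. With repetitions, $2n-1$ rows suffice.

Even when repetitions are allowed, the excess over $n$ can be linear.

**Proposition 7** *For each $r\ge1$ there is a simple polytope of dimension $n=4r$, with $5r^2$ facets, for which every continuous rule has at least $5n/4$ rows.*

*Proof* Let $Z$ be polar to a rational cyclic $4$-polytope with $5r$ vertices. It is simple, and its facets are pairwise adjacent. Take $Y=Z^r$ and suppose that $K<5r$.

For $j=0,\dots,r$ we construct an objective $c^j$, supported on the first $j$ factors, at which at least $5j$ rows hold facets of those factors. The case $j=r$ is a contradiction. We start with $c^0=0$.

Given $c^j$, choose $\varepsilon>0$ so small that these $5j$ rows keep their facets at $c^j+\varepsilon c'$, for every $c'$ in the convex hull of the normals of factor $j+1$. Each facet $f$ of that factor is held by some row at $c^j+\varepsilon\gamma_f$. Since $K<5r$, two such facets $f,f'$ use the same row at their respective objectives.

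Both facets are held along the open segment between these two objectives. If each were always held by exactly one row, Observation 4 would force the same row to hold both. So at some point of the open segment, at least three rows hold $f$ or $f'$.

Choose a vertex of $Z$ in $f\cap f'$. Add to this objective small positive multiples of the normals of the other two facets through that vertex. The $5j+3$ rows keep their facets, and two more rows are needed for the new ones. This gives $c^{j+1}$. □

## 4 All the cuts from one linear program

We return to the general setting and consider linear programs

$$\min\{gy:\ My\ge h+Hc\}, \tag{7}$$

where $g,M,h,H$ do not depend on $c$. Say that (7) *lists $K$ cuts* if it has an optimal solution for every $c$, and a fixed linear map sends every optimal solution to a system of $K$ rows satisfying (i) and (ii).

**Observation 8** *If (7) lists $K$ cuts, there is a continuous rule with $K$ rows.*

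Indeed, the optimal set of a linear program is Lipschitz continuous in its right-hand side (Mangasarian and Shiau 1987), so its point of least Euclidean norm is continuous. Thus the bounds of Sect. 3 apply to (7), whatever its size. We now match the bound of Theorem 2 with a program of polynomial size. Write $\Phi(c)=(v(c),C(c),e(c))$ for the map of Theorem 1.

**Theorem 9** *There is a linear program (7), of encoding length polynomial in $L$, that has a unique optimal solution for every $c\in\mathbb R^n$, with $\Phi(c)$ as a subvector. In particular it lists $2k-1$ cuts.*

The proof assembles known techniques. We use the decomposition of a vector into integer vectors due to Frank and Tardos (1987), and we remove randomness by majority vote and a count of sign patterns, as in Jukna (2020). The recent preprint arXiv:2612.21167 uses integer vectors compatible with $c$ in a related way, to evaluate support functions.

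A *network* is a sequence of gates. Each takes its arguments from $c$ and from earlier gates, and is of one of three types:

- a linear combination with fixed rational coefficients;
- the maximum of two values;
- a *division gate*, which on arguments $u,u_0,\dots,u_{\ell-1}$ returns $-y$, where $y$ is the unique solution of
$$y+\sum_{i<\ell}2^i(y-u_i)^+=u. \tag{8}$$

The size of a network is its encoding length. Below, "polynomial" means polynomial in $L$.

**Lemma 10** *The gate values of a network of polynomial size form part of the unique optimal solution of a program (7) of polynomial size.*

*Proof* Gate $j$ computes a convex function $F_j(c,y_1,\dots,y_{j-1})$ whose epigraph has a compact linear description. For a division gate, replace the equality in (8) by $\le$ and introduce a variable for each positive part. There is a number $\Gamma\ge1$ of polynomial encoding length such that every $F_j$ is $\Gamma$-Lipschitz for the $\ell_1$-norm.

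With $\varepsilon=1/(4\Gamma)$, minimize $\sum_j\varepsilon^jy_j$ subject to $y_j\ge F_j(c,y_1,\dots,y_{j-1})$ for all $j$. Let $y^*$ be the vector of gate values, let $y$ be feasible, and put $\xi=y-y^*$. Then $\xi_j\ge-\Gamma\sum_{i<j}|\xi_i|$, which implies

$$\xi_j\ge|\xi_j|-2\Gamma\sum_{i<j}|\xi_i| .$$

Therefore

$$\sum_j\varepsilon^j\xi_j\ \ge\ \Bigl(1-\frac{2\Gamma\varepsilon}{1-\varepsilon}\Bigr)\sum_j\varepsilon^j|\xi_j|\ \ge\ \frac13\sum_j\varepsilon^j|\xi_j| .$$

So $y^*$ is the unique optimum. The auxiliary variables are then determined as well, because (8) holds with equality. □

It remains to compute $\Phi$ by a network. For an integer $\Delta\geq 1$, a *$\Delta$-cell* is a maximal set of vectors $c$ on which $\mathrm{sign}(ac)$ is constant for each $a\in\mathbb Z^n$ with $\|a\|_\infty\le\Delta$. We use two properties of $\Phi$.

*(P1) At integer points, $\Phi$ can be evaluated in time polynomial in $L$ and the encoding length of the point.*

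By Farkas' lemma, $Y^\circ$ has an extended formulation of polynomial size. Steps 1–3 are then standard polynomial-time operations on polyhedra (Schrijver 1986, Ch. 14), and they are repeated at most $n$ times. Steps 4–7 need only be carried out for the cuts with $\lambda_f>0$.

*(P2) For some $\Delta$ of polynomial encoding length, $\Phi$ is linear on the closure of each $\Delta$-cell, with a matrix of polynomial encoding length.*

The walls of the simplicial fan, and the linear formulas for $\lambda$ on each of its cones, have polynomial encoding length. On each cone, Steps 4–7 use polynomially many linear operations and comparisons, with constants of polynomial length. Linearity extends to the closure of a cell by continuity.

**Lemma 11** *There is a random network of polynomial size that, for each fixed $c\in\mathbb R^n$, returns $\Phi(c)$ with probability at least $3/4$.*

*Proof* We first express $\Phi(c)$ through values of $\Phi$ at integer points, and then implement the formula.

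*Reduction to integer points.* Put $\delta=1/(4n\Delta)$, $Q=2^{n^2}(2/\delta)^n$ and $W=2n\Delta Q$. Start with $c^1=c$. While $s_j=\|c^j\|_\infty>0$, choose an integer $q_j$ with $1\le q_j\le Q$ and a vector $p^j\in\mathbb Z^n$ such that

$$\|q_jc^j/s_j-p^j\|_\infty\le\delta,$$

and set $c^{j+1}=c^j-(s_j/q_j)p^j$.

Such a pair can be computed from a rational vector $\tilde c$ within $\delta/(2Q)$ of $c^j/s_j$ in the maximum norm. Indeed, the algorithm of Lenstra et al. (1982) finds in polynomial time $q_j\le Q$ and $p^j$ with $\|q_j\tilde c-p^j\|_\infty\le\delta/2$.

In passing from $c^j$ to $c^{j+1}$, zero coordinates stay zero, and coordinates of absolute value $s_j$ become zero. So there are at most $n$ stages. Moreover,

$$s_{j+1}\le\delta s_j/q_j,\qquad \|p^j\|_\infty\le Q .$$

Define $P^0=0$ and $P^j=WP^{j-1}+p^j$. Let $a\in\mathbb Z^n$ with $\|a\|_\infty\le\Delta$. Since $|ac^{j+1}|<s_j/q_j$, the number $ac$ has the sign of the first nonzero integer among $ap^1,ap^2,\dots$, and is zero if there is none. Since $|ap^i|\le W/2$ for all $i$, the number $aP^j$ either has this sign or is zero.

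Thus every $P^j$ lies in the closure of the $\Delta$-cell of $c$. As $c=\sum_j(s_j/q_j)(P^j-WP^{j-1})$, property (P2) gives

$$\Phi(c)=\sum_js_j\,\frac{\Phi(P^j)-W\Phi(P^{j-1})}{q_j}. \tag{9}$$

*Reading digits.* Put $T=8n^2$, and let $\ell$ be the least integer with $2^{2-\ell}\le\delta/(2Q)$. Choose $\sigma_1,\dots,\sigma_n$ independently and uniformly from $\{0,1/T,\dots,(T-1)/T\}$. In stage $j$, for each coordinate $i$, the network computes

$$w_0=(c^j_i+s_j)/4+2^{-\ell}\sigma_js_j$$

and, for $t=1,\dots,\ell$,

$$b_t=\min\{s_j,\ T2^\ell(w_{t-1}-s_j/2)^+\},\qquad w_t=2w_{t-1}-b_t .$$

Suppose that $s_j>0$ and that $2^\ell w_0/s_j$ is at distance at least $1/T$ from the integers. By induction on $t$, the number $w_{t-1}/s_j$ is the fractional part of $2^{t-1}w_0/s_j$ and is at distance at least $2^{-\ell}/T$ from $1/2$. Hence $b_t/s_j$ is the $t$th binary digit of $w_0/s_j\in[0,1)$. These digits determine $c^j_i/s_j$ to within $2^{2-\ell}$.

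The vector $c^j$ depends only on $c$ and $\sigma_1,\dots,\sigma_{j-1}$. So the distance condition fails for a given $i$ and $j$ with probability at most $2/T$. It holds for all $i$, in all stages with $s_j>0$, with probability at least $1-2n^2/T=3/4$. Assume from now on that it does.

*Computing with the digits.* In stage $j$, represent a bit by $0$ or $s_j$. Conjunction is a minimum, and negation is subtraction from $s_j$. A bit from an earlier stage is converted by taking its minimum with $s_j$. The network can thus simulate any Boolean circuit of polynomial size.

By (P1), such a circuit computes from the digits of stages $1,\dots,j$ the rational vectors

$$p^j/q_j\quad\text{and}\quad\bigl(\Phi(P^j)-W\Phi(P^{j-1})\bigr)/q_j .$$

We must multiply their entries by $s_j$. Treating positive and negative parts separately, consider an entry $\alpha/\rho$ with integers $0\le\alpha<2^{\ell'}$ and $1\le\rho\le2^{\ell'}$. The value $u=s_j\alpha$ is a fixed linear combination of stored bits. Let $\rho_i$ be the bits of $\rho-1$, and put $u_i=2^{\ell'}s_j(1-\rho_i)$. The solution of (8), with $\ell'$ terms in the sum, is then $y=s_j\alpha/\rho$.

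The network thus obtains $c^{j+1}$ and the $j$th term of (9). If $s_j=0$, every gate of stage $j$ is zero. After $n$ stages the terms sum to $\Phi(c)$. □

*Proof of Theorem 9* Each network from Lemma 11 is piecewise linear. Its pieces, and the inequalities delimiting them, have polynomial encoding length. The same holds for $\Phi$ by (P2). Hence there is a number $\Delta'$ of polynomial encoding length such that, for each of these networks, equality of its output with $\Phi(c)$ depends only on the $\Delta'$-cell of $c$.

The $\Delta'$-cells are the faces of an arrangement of at most $(2\Delta'+1)^n$ hyperplanes in $\mathbb R^n$. So the logarithm of their number is polynomial.

Take an odd number $R$ of independent copies of the network. On a given cell, Hoeffding's inequality bounds the probability that fewer than half are correct by $\exp(-R/8)$. For a suitable polynomial $R$, with probability at least $1/2$ a majority is correct on every cell simultaneously.

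Fix such a choice. The coordinatewise median of the outputs is then $\Phi(c)$ for every $c$. It can be computed with polynomially many minima and maxima. Now apply Lemma 10. □

Given $k$ or an upper bound on it, the proof constructs the program in randomized polynomial time, with success probability at least $1/2$.

## 5 Final remarks

In the worst case, continuity in the objective costs asymptotically a factor of two in the number of cuts. Requiring the cuts to come from one compact linear program costs no further rows. The program of Theorem 9 simulates a polynomial-time computation and uses large coefficients, and we make no claim that it is useful in practice. The packing in Steps 4–7, by contrast, involves only $O(k^2)$ tokens.

Two questions about the number of rows remain open. When $k$ is not a prime power, we have not determined the exact worst case. The divisibility argument in Lemma 3 fails there, and it is conceivable that $2k-2$ rows suffice. Without side constraints, the worst-case number of rows lies between $5n/4$ (for $n$ divisible by four) and $2n-1$, and we do not know the right constant.
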